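# Tuning MBAR by Its Own Error Contributions Can Favor the Slowest States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Van Koten, Dinner, and Thiede decomposed the asymptotic variance of the Multistate Bennett Acceptance Ratio (MBAR) into contributions from individual states, and suggested using them to tune the sampling. We determine what happens when this is done by the standard Neyman rule. We assume independent, reversible, geometrically ergodic chains, exactly known contributions, and small batches of new samples. If each state has a single relaxation time, the rule solves the optimal design problem in which every autocorrelation time has been replaced by its reciprocal. For general chains the allocation need not converge, and we bound the time-averaged error from both sides. If the relaxation times span a factor $\rho$, the worst-case long-run loss in variance is exactly $\rho^2$, whereas a rule that ignores correlations loses at most $\rho$. Weighting the states by effective sample sizes repairs the rule. With accurately maintained weights it becomes optimal for single relaxation times. In general, its time-averaged loss is at most a sharp Kantorovich constant that depends only on the spread of relaxation times within each state.

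## I. Introduction

Free energy calculations usually divide their effort among many thermodynamic states, such as the windows of an umbrella sampling calculation or the intermediates of an alchemical transformation. The data are then commonly combined by MBAR [2,3]. Some states matter more than others, and some decorrelate much more slowly, so an equal division of effort can be wasteful.

Li *et al.* [1] proved a central limit theorem for MBAR with correlated samples. For independently sampled states, their asymptotic variance is a sum of one contribution per state. They found that these contributions vary widely and depend strongly on autocorrelation times, and they proposed adaptive sampling based on the contributions as future work.

The standard way to turn such contributions into sample sizes is Neyman allocation [4]. It is optimal when the coefficients of an estimator do not depend on the sample sizes, as in the eigenvector method for umbrella sampling [5] or thermodynamic integration [6]. MBAR is different: a state that receives more samples also receives more weight. The contributions therefore change after every reallocation, and we ask where this feedback leads.

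We answer this question for independent reversible chains with exactly known contributions. When each state has one relaxation time, the rule optimizes the calculation for *inverted* autocorrelation times (Theorem IV.1). For general chains, the inverted problem bounds the time-averaged error from above and below, and the worst case is worse than if correlations had been ignored (Theorem IV.3). We then give a corrected rule with a sharp guarantee (Theorem IV.5).

Previous work on allocation treats two states with independent samples [7], or changes the sampler to an expanded ensemble [8,9]. Weighting or subsampling states according to their effective sample sizes is well established [3,10,11]. To our knowledge, the feedback between MBAR's weights and its error contributions has not been analyzed.

Our tools come from other fields. For single relaxation times, a change of variables turns the rule into the multiplicative algorithm of optimal design [12,13], and on graphs into a version of the Physarum dynamics [14,15]. We adapt the monotonicity and logarithmic potential arguments used there. What is new in that case is the identity of the problem being solved. For general chains we bound time averages without proving convergence, an idea familiar from the study of the price of anarchy [16].

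## II. Background on MBAR and Its Asymptotic Error

### A. States and Markov chains

We consider $L$ states $\pi_k=q_k\mu/c_k$, where $\mu$ is a reference measure and $c_k=\mu(q_k)$. We write $\langle\cdot\rangle_k$ and $\operatorname{cov}_k$ for averages and covariances in state $k$, and set $\|\phi\|_k^2=\operatorname{cov}_k(\phi,\phi)$.

**Assumption II.1.** The graph joining $j$ and $k$ when $\langle q_j\rangle_k>0$ is connected. The states are sampled at equal cost per step by independent, stationary, geometrically ergodic Markov chains $X_t^k$. Each kernel $P_k$ is reversible, and its spectrum on mean-zero functions lies in a compact subinterval of $(-1,1)$.

For a positive operator $U_k$ on $L^2(\pi_k)$ modulo constants, let $\|\phi\|_{U_k}^2=\operatorname{cov}_k(\phi,U_k\phi)$. The asymptotic variance of a trajectory average of $\phi$ is $\|\phi\|_{T_k}^2$, where

$$
T_k=(I+P_k)(I-P_k)^{-1}.
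$$

The autocorrelation time of $\phi$ is $\tau_k(\phi)=\|\phi\|_{T_k}^2/\|\phi\|_k^2$. We call the spectral values of $T_k$ the *relaxation times* of state $k$. Let them lie in $[m_k,M_k]\subset(0,\infty)$, and put

$$
m=\min_k m_k,\qquad M=\max_k M_k,\qquad \rho=M/m.
$$

A state has a *single relaxation time* if $T_k=\tau_kI$. This holds for every state supported on two points, and for chains that hold with a fixed probability and otherwise draw a fresh sample.

### B. Error contributions

The target is $\mathcal G=\Phi(\mu(w_1),\dots,\mu(w_J))$. We assume that $\Phi$ is differentiable and homogeneous of degree zero, and that each $|w_i|$ is at most a constant times $\sum_kq_k$. This form covers free energy differences and ensemble averages. Define

$$
w=\sum_i(\partial_i\Phi)\,w_i,\qquad \nu=w\mu ,
$$

with the derivatives taken at the true values. Euler's identity gives $\nu(1)=0$, and we assume $\nu\ne0$. For the free energy difference $\log(c_1/c_L)$, for example, $\nu=\pi_1-\pi_L$.

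Suppose state $k$ has $N_k=\kappa_kN$ samples, with empirical distribution $\bar\pi_k$. We give it weight $a_k=\kappa_k/\theta_k$, where $\theta_k>0$. Weighted MBAR [10,11] estimates $\mu$, up to a factor, by solving

$$
\bar\mu=\frac{\sum_ka_k\bar\pi_k}{\sum_ja_jq_j/\bar\mu(q_j)},\tag{1}
$$

and obtains $\bar{\mathcal G}$ by substitution. *Ordinary MBAR*, the estimator studied in Ref. [1], has $\theta_k=1$.

**Lemma II.2.** There is a bounded function $\chi$, unique up to a constant and smooth in the positive weights $a$, such that

$$
\sum_ka_k\operatorname{cov}_k(\chi,\phi)=\nu(\phi)\qquad\text{for all }\phi\in L^2\Big(\sum_k\pi_k\Big).\tag{2}
$$

As $N\to\infty$, $\sqrt N(\bar{\mathcal G}-\mathcal G)$ is asymptotically normal with variance

$$
V=\sum_k\mathcal C_k,\qquad \mathcal C_k=\kappa_k\sigma_k^2,\qquad \sigma_k=\|\chi\|_{T_k}/\theta_k.\tag{3}
$$

This restates the central limit theorems of Refs. [1,10,11] in a convenient form. For ordinary MBAR, the $\mathcal C_k$ are the contributions of Ref. [1]. We will also use

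$$
R=\nu(\chi)=\sum_ka_k\|\chi\|_k^2>0.\tag{4}
$$

When $\theta=1$, $R$ is the variance that MBAR would have if the samples were independent.

## III. The Reallocation Equations

### A. The Neyman rule

If each contribution were inversely proportional to its sample size, a new allocation $\hat\kappa$ would have variance $\sum_k\mathcal C_k\kappa_k/\hat\kappa_k$. The minimizer is

$$
\hat\kappa_k=\frac{\kappa_k\sigma_k}{Z},\qquad Z=\sum_j\kappa_j\sigma_j,\tag{5}
$$

and the predicted variance is $Z^2\le V$.

Suppose a new batch is distributed according to (5) and makes up a fraction $\eta$ of the enlarged data set. The allocation becomes

$$
\kappa'=(1-\eta)\kappa+\eta\hat\kappa .\tag{6}
$$

The value $\eta=1$ corresponds to restarting the calculation. For small batches we obtain, in the time variable $u=\log(N/N_0)$,

$$
\frac{d\kappa_k}{du}=\kappa_k\Big(\frac{\sigma_k}{Z}-1\Big).\tag{7}
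$$

Throughout, $\sigma_k$ and $V$ are the exact asymptotic quantities (3) at the current allocation. The effects below are therefore not caused by noise in estimated contributions.

The right side of (7) is locally Lipschitz and at least $-\kappa_k$. Hence every positive initial allocation has a unique solution, which stays positive for all $u\ge0$. We write

$$
\ell=\max_k\log\frac1{\kappa_k(0)},\qquad \beta(u)=1+\frac\ell u,\qquad V_{\rm av}(u)=\Big(\frac1u\int_0^u\sqrt V\,du'\Big)^2 .
$$

For a uniform start, $\ell=\log L$.

### B. Three benchmarks

Call $h=(h_1,\dots,h_L)$, with $h_k\in L^2(\pi_k)$, a *representation* of $\nu$ if

$$
\sum_k\operatorname{cov}_k(h_k,\phi)=\nu(\phi)\qquad\text{for all }\phi .
$$

By (2), every weighted MBAR estimator supplies one, namely $h_k=a_k\chi$. An estimator with linearized error $\sum_k(\bar\pi_k-\pi_k)(h_k)$ has variance $\sum_k\|h_k\|_{T_k}^2/\kappa_k$, whose infimum over allocations is $(\sum_k\|h_k\|_{T_k})^2$. As in Elfving's theory of optimal design [12], we therefore define

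$$
W(U)=\inf\Big\{\sum_k\|h_k\|_{U_k}: h\text{ represents }\nu\Big\}
$$

and

$$
V_{\rm opt}=W(T)^2,\qquad V_{\rm iid}=W(I)^2,\qquad V_{\rm inv}=W(T^{-1})^2.
$$

No allocation or weighting has variance below $V_{\rm opt}$. The quantity $V_{\rm iid}$ is the corresponding optimum for independent samples. The quantity $V_{\rm inv}$ is the optimum for a fictitious problem in which every relaxation time is replaced by its reciprocal. In that problem, slowing a state down makes it more valuable.

## IV. Long-Time Behavior of the Reallocation Equations

Proofs of the following results are given in the supplement.

### A. States with a single relaxation time

Consider first two copies of one state, with relaxation times $\tau_1<\tau_2$. For ordinary MBAR, $\chi$ does not depend on $\kappa$, and $V=\|\chi\|_1^2(\kappa_1\tau_1+\kappa_2\tau_2)$. Rule (5) multiplies $\kappa_2/\kappa_1$ by $\sqrt{\tau_2/\tau_1}$. Each step therefore increases the error, and the allocation converges to the worst one possible. The next theorem identifies the general pattern.

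**Theorem IV.1.** Suppose that $T_k=\tau_kI$ for every $k$, and fix $\theta$. Define

$$
U_k=\frac{\theta_k^2}{\tau_k}I,\qquad E=\sum_k\frac{\kappa_k\theta_k}{\tau_k},\qquad \Psi=RE,\qquad \ell'=\log\frac{\max_k\theta_k/\tau_k}{\min_k\theta_k/\tau_k}.
$$

Along (7), $\Psi$ is nonincreasing, and for $u>\ell'$,

$$
W(U)\le\sqrt{\Psi(u)}\le\frac{u+\ell}{u-\ell'}\,W(U).\tag{8}
$$

Moreover, as $u\to\infty$,

$$
\sum_k\|a_k\chi\|_{U_k}\to W(U),\qquad \sqrt V-\frac{W(U)}{E}\to0 .\tag{9}
$$

The first limit says that the estimator becomes optimal for the relaxation times $\theta_k^2/\tau_k$. Two cases are of particular interest.

- For ordinary MBAR these times are $1/\tau_k$, and $NE$ is the total effective sample size. The rule minimizes the independent-sample variance *multiplied* by the effective sample fraction.
- For $\theta_k=\tau_k$ we have $U=T$, $E=1$, and $\Psi=V$. The variance then decreases to $V_{\rm opt}$.

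When the density ratios are bounded, the conclusion requires neither small batches nor the particular exponent in (5).

**Proposition IV.2.** In the setting of Theorem IV.1, suppose also that $\pi_j\le C\pi_k$ for all $j,k$. Iterate (6) from a positive allocation with $\hat\kappa_k\propto\kappa_k\sigma_k^\gamma$, where $0<\gamma\le2$, $0<\eta\le1$, and $(\gamma,\eta)\ne(2,1)$. Then $\Psi$ decreases to $W(U)^2$, and (9) holds.

The case $\gamma=2$ assigns new samples in direct proportion to the contributions.

### B. General reversible chains

In general, the autocorrelation time of $\chi$ changes with the allocation. The inverted problem nevertheless controls the error.

**Theorem IV.3.** For ordinary MBAR under Assumption II.1, every solution of (7) satisfies

$$
\frac{V_{\rm iid}^2}{\beta^2V_{\rm inv}}\le V_{\rm av}(u)\le\beta^2M^2V_{\rm inv}\le\beta^2\rho^2V_{\rm opt}.\tag{10}
$$

For every $\rho>1$ and $\varepsilon>0$, there is a two-state problem with $\lim_{u\to\infty} V\ge(\rho^2-\varepsilon)V_{\rm opt}$.

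If correlations are instead ignored when allocating, so that $\|\chi\|_k$ replaces $\sigma_k$ in (5) and (7), then the true variance satisfies

$$
\limsup_{u\to\infty}V\le\rho V_{\rm opt}.
$$

The lower bound has a simple interpretation. Any set of slow states that suffices to estimate $\mathcal G$ makes $V_{\rm inv}$ small, without affecting $V_{\rm iid}$. Its presence forces a large error, however quickly the other states mix.

We state (10) for time averages because there may be no limiting allocation.

**Proposition IV.4.** There are three states on six points, satisfying Assumption II.1, for which (7) with $\theta=1$ fails to converge from every positive nonuniform initial allocation.

### C. Correcting the rule

Theorem IV.1 suggests choosing $\theta_k=\tau_k(\chi)$, the autocorrelation time of the error trajectory itself. The ordinary and corrected rules are then, respectively,

$$
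\hat\kappa_k\propto\kappa_k\sqrt{\|\chi\|_k^2\,\tau_k(\chi)}
\qquad\text{and}\qquad
\hat\kappa_k\propto\kappa_k\sqrt{\|\chi\|_k^2/\tau_k(\chi)} .
$$

In the second rule, both $\chi$ and the final estimate must be computed with the weights $\kappa_k/\theta_k$.

The remaining loss is governed by

$$
K_k=\frac{\|\chi\|_{T_k}^2\,\|\chi\|_{T_k^{-1}}^2}{\|\chi\|_k^4}\le\frac{(M_k+m_k)^2}{4M_km_k},\tag{11}
$$

where the bound is Kantorovich's inequality. If $\Gamma_k(t)$ is the normalized autocorrelation function of $\chi(X_t^k)$, then

$$
K_k=\Big(1+2\sum_{t\ge1}\Gamma_k(t)\Big)\Big(1+2\sum_{t\ge1}(-1)^t\,\Gamma_k(t)\Big).
$$

Thus $K_k$ is determined by the same autocorrelation function as the contribution $\mathcal C_k$. It equals one when that function is a single exponential, however slowly it decays.

**Theorem IV.5.** Under Assumption II.1, let $\kappa$ solve (7) with piecewise constant $\theta(u)$. Suppose that, whenever $\|\chi\|_k>0$,

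$$
b^{-1}\le\theta_k/\tau_k(\chi)\le b\qquad\text{and}\qquad K_k\le K .
$$

Then

$$
V_{\rm av}(u)\le\beta^2b^4K\,V_{\rm opt}.\tag{12}
$$

One may always take $K=\max_k(M_k+m_k)^2/(4M_km_k)$. If the states are mutually absolutely continuous, a suitable $\theta(u)$ exists for every $b>1$.

This value of $K$ is sharp. For any $1\le m\le M$, there is a two-state problem with $m_k=m$ and $M_k=M$ in which every allocation and every weighting has $V\ge KV_{\rm opt}$.

The Kantorovich constant is at most $\rho$, and differences in speed *between* states do not enter it. The existence of self-consistent weights comes from a fixed point theorem. We do not claim that repeated substitution finds them, but the hypothesis on $\theta$ can be checked for any proposed weights.

## V. Applications

### A. Umbrella sampling on a network of basins

Let the configuration space be the vertex set of a finite connected graph. Each edge $e$ is a window that samples its two endpoints with probabilities $p_e$ and $1-p_e$. It automatically has a single relaxation time $\tau_e$. Set $r_e=1/[p_e(1-p_e)]$.

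We estimate the free energy difference between vertices $A$ and $B$, so $\nu=\delta_A-\delta_B$. Equation (2) is then Kirchhoff's law with conductances $a_e/r_e$. An electrical description of MBAR for independent samples is given in Ref. [18].

**Corollary V.1.** The optimal variance is

$$
V_{\rm opt}=\min_{\mathcal P}\Big(\sum_{e\in\mathcal P}\sqrt{r_e\tau_e}\Big)^2,
$$

where $\mathcal P$ ranges over paths from $A$ to $B$. Suppose that a unique path $\mathcal Q$ minimizes $\sum_{e\in\mathcal Q}\sqrt{r_e/\tau_e}$. For ordinary MBAR, the solution of (7) converges to the allocation proportional to $\sqrt{r_e\tau_e}$ on $\mathcal Q$ and zero elsewhere, and

$$
V\to\Big(\sum_{e\in\mathcal Q}\sqrt{r_e\tau_e}\Big)^2 .
$$

*Proof.* Orient each edge $e=(x,y)$ and put $i_e=(h_e(x)-h_e(y))/r_e$. Then

$$
\operatorname{cov}_e(h_e,\phi)=i_e(\phi(x)-\phi(y)),\qquad \|h_e\|_e^2=r_ei_e^2 .
$$

Representations are therefore unit flows from $A$ to $B$. Decomposing a flow into paths and cycles shows that $W(T)$ and $W(T^{-1})$ are the stated shortest path lengths, and that the unit flow on $\mathcal Q$ is the unique minimizer for $W(T^{-1})$.

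By (9), the MBAR flow converges to this minimizer. Since $\kappa_e\sigma_e=|i_e|\sqrt{r_e\tau_e}$, the vector $\hat\kappa$ converges to the stated allocation. So does $\kappa$, because $\dot\kappa=\hat\kappa-\kappa$. Substituting this limit into the second part of (9) gives the limit of $V$. ∎

The rule thus allocates correctly along a route, but uses the wrong metric to choose the route. It is optimal when only one route exists.

As an example, join $A$ and $B$ by two disjoint routes, with all $p_e=1/2$. The first has $n$ windows with $\tau_e=1$, and the second has $2n$ windows with $\tau_e=100$. Then $V_{\rm opt}=4n^2$. Let $o$ be the ratio of the effort on the second route to the effort on the first, with effort spread evenly within each route. Solving the circuit gives

$$
\frac V{V_{\rm opt}}=\frac{(1+o)(1+25o)}{(1+o/4)^2}\quad(\theta=1),\qquad
\frac V{V_{\rm opt}}=\frac{1+o}{1+o/400}\quad(\theta=\tau).
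$$

Uniform allocation has $o=2$. A full step ($\eta=1$) multiplies $o$ by $5$ under the ordinary rule, by $1/2$ when correlations are ignored, and by $1/20$ under the corrected rule.

**Table I.** Values of $V/V_{\rm opt}$ for the two-route example.

| Rule | Uniform start | One step | Two steps | Limit |
|---|---|---|---|---|
| Ordinary MBAR, exact contributions | 68 | 225 | 350 | 400 |
| Ordinary MBAR, correlations ignored | 68 | 33.3 | 16 | 1 |
| Weighted MBAR, corrected rule | 2.99 | 1.10 | 1.005 | 1 |

For the first step of the ordinary rule, the prediction $Z^2/V_{\rm opt}$ is $53.8$. The actual value is $225$.

### B. Overdamped Langevin dynamics

The effect also occurs for diffusive sampling. Let the configuration space be a flat torus, with $w$ smooth and each $q_k$ smooth and positive. Take

$$
P_k=e^{D_k\mathcal L_k},\qquad \mathcal L_k=\nabla^2+\nabla\log q_k\cdot\nabla ,
$$

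where $D_k$ is the diffusion coefficient in state $k$. Since $T_k^{-1}=\tanh(-D_k\mathcal L_k/2)$ and $\tanh x\le x$ for $x\ge0$,

$$
\|\phi\|_{T_k^{-1}}^2\le\tfrac12D_k\langle|\nabla\phi|^2\rangle_k .\tag{13}
$$

**Corollary V.2.** Consider (7) for ordinary MBAR in this setting.

(a) Let $S$ be a nonempty proper subset of the states, with $D_k\le D$ on $S$. For any smooth representation $h$ with $h_k=0$ outside $S$,

$$
\liminf_{u\to\infty}V_{\rm av}(u)\ge\frac{2V_{\rm iid}^2}{D\big(\sum_{k\in S}\langle|\nabla h_k|^2\rangle_k^{1/2}\big)^2}.
$$

In contrast, $V_{\rm opt}$ has an upper bound that does not depend on the $D_k$ with $k\in S$.

(b) Fix $D_2,\dots,D_L$. If $D_1$ is sufficiently small, then $\kappa_1(u)\to1$ from every positive initial allocation.

*Proof.* The lower bound in (a) follows from (10) and (13). For the upper bound, use the representation supported on a single state $j\notin S$, with $h_j=d\nu/d\pi_j$.

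For (b), choose $C$ with $\pi_j\le C\pi_k$ for all $j,k$. Then $R/C\le\|\chi\|_k^2\le CR$. Also $R\ge V_{\rm iid}>0$, and

$$
R=\nu(\chi)\le\|d\nu/d\pi_1\|_1\sqrt{CR}.
$$

Hence each $\|\chi\|_k$ is bounded above and away from zero, uniformly in $\kappa$. The differences $\langle\chi\rangle_k-\langle\chi\rangle_1$ are bounded by $\sqrt C\|\chi\|_1$ in absolute value, so formula (S1) below bounds $|\nabla\chi|$ uniformly as well.

By Cauchy–Schwarz and (13),

$$
\sigma_1\ge\|\chi\|_1^2/\|\chi\|_{T_1^{-1}}\ge cD_1^{-1/2},
$$

with $c>0$ independent of $\kappa$ and $D_1$. The other $\sigma_j$ are uniformly bounded. For small $D_1$ we therefore have $\sigma_1\ge2\sigma_j$ for all $j\ne1$, and so $\frac d{du}\log(\kappa_j/\kappa_1)\le-\frac12$. ∎

One sufficiently slow state thus absorbs the entire budget, although the calculation could have been done without it.

## VI. Conclusions

The contributions of Ref. [1] correctly attribute the error of a completed calculation. They do not measure the value of further samples, because ordinary MBAR responds to extra samples from a state by relying on that state more. When some states can substitute for others, Neyman reallocation can therefore move effort toward slow states that would be better abandoned. This is consistent with the finding of Ref. [1] that removing slow, high-free-energy windows improved an umbrella sampling calculation. Adapting the weights together with the sample sizes removes the inversion.

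Our results concern exact asymptotic variances for independent reversible chains. We have not treated noise in the estimated contributions, underdamped dynamics, or replica exchange, and we have not measured the size of the effect in molecular simulations.

## References

1. X. S. Li, B. Van Koten, A. R. Dinner, and E. H. Thiede, "Understanding the sources of error in MBAR through asymptotic analysis," arXiv:2203.01227.
2. Y. Vardi, Ann. Statist. **13**, 178 (1985).
3. M. R. Shirts and J. D. Chodera, J. Chem. Phys. **129**, 124105 (2008).
4. J. Neyman, J. R. Stat. Soc. **97**, 558 (1934).
5. E. H. Thiede, B. Van Koten, J. Weare, and A. R. Dinner, J. Chem. Phys. **145**, 084115 (2016).
6. A. Malnati, M. Kralj, and K. D. Olum, arXiv:2610.24354.
7. C. H. Bennett, J. Comput. Phys. **22**, 245 (1976); A. M. Hahn and H. Then, arXiv:0904.0625.
8. V. Lindahl, J. Lidmar, and B. Hess, Phys. Rev. E **98**, 023312 (2018).
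9. C. Predescu *et al.*, arXiv:2112.05109.
10. H. Doss and A. Tan, J. R. Stat. Soc. B **76**, 683 (2014).
11. V. Roy, A. Tan, and J. M. Flegal, arXiv:1509.06310.
12. G. Elfving, Ann. Math. Statist. **23**, 255 (1952); G. Sagnol, arXiv:0912.5467.
13. Y. Yu, "Monotonic convergence of a general algorithm for computing optimal designs," arXiv:0905.2646.
14. V. Bonifaci, K. Mehlhorn, and G. Varma, J. Theor. Biol. **309**, 121 (2012).
15. D. Straszak and N. K. Vishnoi, arXiv:1601.02712; V. Bonifaci, arXiv:1611.06729.
16. T. Roughgarden, "Intrinsic robustness of the price of anarchy," J. ACM **62**, 32 (2015).
17. J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).
18. G. Micaletto, arXiv:2610.17403.

---

# Supplement

## S1. Derivation of the Error Contributions

### A. The function $\chi$

Let $\pi_a=\sum_ka_k\pi_k$, $p_k=a_k\,d\pi_k/d\pi_a$, and $\psi=d\nu/d\pi_a$. The functions $p_k$ and $\psi$ are bounded and depend smoothly on $a$ in the supremum norm. The matrix

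$$
H_{jk}=a_j(\delta_{jk}-\langle p_k\rangle_j)
$$

is the Laplacian of a connected weighted graph. The vector $d_j=a_j\langle\psi\rangle_j$ sums to $\nu(1)=0$. Hence $z=H^\#d$, where $H^\#$ is the group inverse, solves $Hz=d$. It is smooth in $a$ because the kernel of $H$ is fixed. Set

$$
\chi=\psi+\sum_kz_kp_k .\tag{S1}
$$

The equation $Hz=d$ says that $\langle\chi\rangle_j=z_j$. Therefore

$$
\sum_ka_k(\chi-z_k)\pi_k=\psi\pi_a=\nu,\tag{S2}
$$

which is (2). The difference of two solutions has zero variance in every state, so it is constant by connectedness.

Completing the square in (2) gives $R=\max_\phi\{2\nu(\phi)-\sum_ka_k\|\phi\|_k^2\}$, with the maximum attained at $\chi$. Consequently

$$
\partial R/\partial a_k=-\|\chi\|_k^2 .\tag{S3}
$$

For any representation $h$, applying Cauchy–Schwarz to $R=\sum_k\operatorname{cov}_k(h_k,\chi)$ in two ways gives

$$
R\le\sum_k\|h_k\|_{U_k}\|\chi\|_{U_k^{-1}},\qquad R\le\sum_k\frac{\|h_k\|_k^2}{a_k}.\tag{S4}
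$$

In particular, all three benchmarks are positive.

### B. The central limit theorem

We use Theorem 1 of Ref. [11]. For independent Harris chains that are polynomially ergodic of order greater than one, it states that the weighted estimates of the ratios $c_j/c_1$ are consistent and asymptotically normal at rate $\sqrt N$. Geometrically ergodic chains satisfy this mixing condition.

Normalize $\bar\mu$ so that $\bar\mu(q_1)=c_1$. Then $\bar\mu(q_j)-c_j=O_P(N^{-1/2})$. If $|v|$ is at most a constant times $\sum_kq_k$, then $\bar\mu(v)$ is a combination of averages of bounded functions that are locally Lipschitz in the $\bar\mu(q_j)$, uniformly in $x$. Thus $\bar\mu(v)-\mu(v)=O_P(N^{-1/2})$ as well.

Equation (1) gives the exact identity

$$
\sum_ka_k(\bar\pi_k-\pi_k)(\chi)=\sum_ja_j\frac{\bar\mu((\chi-z_j)q_j)}{\bar\mu(q_j)} .
$$

Each numerator is $O_P(N^{-1/2})$, so replacing the denominators by $c_j$ changes the right side by $O_P(N^{-1})$. By (S2), the result of this replacement is $\bar\mu(w)$. The delta method gives $\bar{\mathcal G}-\mathcal G=\bar\mu(w)+o_P(N^{-1/2})$. Hence

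$$
\bar{\mathcal G}-\mathcal G=\sum_ka_k(\bar\pi_k-\pi_k)(\chi)+o_P(N^{-1/2}).
$$

Independence and the Markov chain central limit theorem yield (3). This proves Lemma II.2. ∎

## S2. Analysis of the Reallocation Equations

### A. An integrated inequality

The three theorems rest on one observation. Since no sample fraction can exceed one, no ratio $\sigma_k/Z$ can exceed one on average for long.

**Lemma S1.** Let $U=(U_k)$ be fixed positive operators that are bounded and have bounded inverses. If $\|\chi\|_{U_k^{-1}}\le\alpha\sigma_k$ for every $k$ along a solution of (7), then

$$
\int_0^u\frac RZ\,du'\le\alpha W(U)(u+\ell).
$$

*Proof.* Integrating (7) gives

$$
\int_0^u\frac{\sigma_k}Z\,du'=u+\log\frac{\kappa_k(u)}{\kappa_k(0)}\le u+\ell .
$$

For a fixed representation $h$, (S4) gives $R\le\alpha\sum_k\|h_k\|_{U_k}\sigma_k$. Divide by $Z$, integrate, and take the infimum over $h$. ∎

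### B. Proof of Theorem IV.1

Define the probability vector $\omega_k=\kappa_k\theta_k/(\tau_kE)$, and write $[x]=\sum_k\omega_kx_k$. Since $\|\chi\|_k=\theta_k\sigma_k/\sqrt{\tau_k}$,

$$
R=E[\sigma^2],\qquad W(U)\le\sum_k\|a_k\chi\|_{U_k}=E[\sigma]\le E[\sigma^2]^{1/2}=\sqrt\Psi .\tag{S5}
$$

This proves the lower bound in (8). Equations (7) and (S3) give

$$
\frac{d\log E}{du}=\frac{[\sigma]}Z-1,\qquad
\frac{d\log R}{du}=1-\frac{[\sigma^3]}{Z[\sigma^2]} .
$$

Their sum is nonpositive because $[\sigma][\sigma^2]\le[\sigma^3]$. Thus $\Psi$ is nonincreasing.

Next,

$$
\frac RZ=\sqrt\Psi\,\frac{[\sigma^2]^{1/2}}Z\ge\sqrt\Psi\,\frac{[\sigma]}Z,
\qquad
\int_0^u\frac{[\sigma]}Z\,du'=u+\log\frac{E(u)}{E(0)}\ge u-\ell' .
$$

By monotonicity, $\int_0^uR/Z\,du'\ge(u-\ell')\sqrt{\Psi(u)}$. Since $\|\chi\|_{U_k^{-1}}=\sigma_k$, Lemma S1 with $\alpha=1$ proves the upper bound in (8).

The first limit in (9) now follows from (S5). For the second, write $W=W(U)$ and note that $\kappa_k\le e^{\ell'}\omega_k$. The triangle inequality in $L^2(\kappa)$ and the bound $E[\sigma]\ge W$ give

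$$
\Big(\sqrt V-\frac WE\Big)^2\le e^{\ell'}\Big[\Big(\sigma-\frac WE\Big)^2\Big]\le e^{\ell'}\,\frac{\Psi-W^2}{E^2}.
$$

The right side tends to zero because $E$ is bounded away from zero. ∎

### C. Proof of Proposition IV.2

The norms $\|\cdot\|_k$ are now equivalent. Equation (2) therefore defines $\chi$, modulo constants, continuously on the closed simplex, and every $\sigma_k$ is positive there. The update is the continuous map $\kappa_k'=\kappa_ky_k$, where

$$
y_k=1-\eta+\frac{\eta\,\sigma_k^\gamma}{\sum_j\kappa_j\sigma_j^\gamma}.
$$

Apply the second inequality in (S4) at $\kappa'$, using the old representation $h_k=a_k\chi$ and summing over the support of $\kappa$. This gives $R'\le E[\sigma^2/y]$. Also $E'=E[y]$. Both $y_k$ and $\sigma_k^2/y_k$ are strictly increasing functions of $\sigma_k$, so Chebyshev's sum inequality yields

$$
\Psi'\le E^2[\sigma^2/y][y]\le E^2[\sigma^2]=\Psi .
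$$

Equality forces $\sigma_k=Z$ on the support of $\kappa$.

Every limit point of the iteration therefore has this property, and is a fixed point. It follows that successive differences of the iterates tend to zero, so the set of limit points is connected.

Consider a limit point with support $S$. By (2) and Cauchy–Schwarz, $\chi/Z$ is the unique maximizer, modulo constants, of $\nu(\phi)$ subject to $\|\phi\|_{U_k^{-1}}\le1$ for $k\in S$. The whole vector $(\sigma_k/Z)_{k=1}^L$ is thus determined by $S$. It takes finitely many values on a connected set, so it is constant on the limit set and converges along the iteration.

If its $k$th limiting entry exceeded one, $\kappa_k$ would eventually grow geometrically, which is impossible. Hence $\sigma_k\le Z$ for all $k$ at any limit point. There (S4) gives $\sqrt\Psi=R/Z\le W(U)$, and so $\Psi\to W(U)^2$ by (S5). The proof of (9) used only this convergence. ∎

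### D. Proof of Theorem IV.3

For $\theta=1$, Lemma S1 applies with $U=T^{-1}$ and $\alpha=1$. Since $Z\le\sqrt V$,

$$
\frac1u\int_0^u\frac R{\sqrt V}\,du'\le\beta\sqrt{V_{\rm inv}} .\tag{S6}
$$

We have $R\ge(\sum_k\kappa_k\|\chi\|_k)^2\ge V_{\rm iid}$. Inserting this in (S6), and using $\int_0^u V^{1/2}\int_0^u V^{-1/2}\ge u^2$, proves the first inequality in (10). Inserting $R\ge V/M$ proves the second. The third follows from $T_k^{-1}\le T_k/m^2$.

For sharpness, take two windows on the same two vertices, with

$$
(r_1,\tau_1)=(4,1),\qquad (r_2,\tau_2)=(4s,\rho),\qquad 1\le s<\rho .
$$

Corollary V.1, whose proof uses only Theorem IV.1, gives $V_{\rm opt}=4$ and $V\to4s\rho$. Now let $s\uparrow\rho$. In this example, ordinary MBAR on the first window alone attains $V_{\rm opt}$.

When correlations are ignored, the allocation follows (7) for the problem with $T_k=I$. Theorem IV.1 then gives $R\to V_{\rm iid}$. Finally, $V\le MR$ and $mV_{\rm iid}\le V_{\rm opt}$. ∎

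### E. Proof of Proposition IV.4

The construction imitates the rock–paper–scissors game [17]. Take the points $(i,\epsilon)$, with $i\in\mathbb Z_3$ and $\epsilon=\pm1$, and let

$$
\pi_k(i,\epsilon)=\frac{1+3\delta_{ik}}{12}.
$$

The target is the uniform average of $\epsilon$, so $\nu(i,\epsilon)=\epsilon/6$.

Set $\lambda_{k,k+1}=9/11$ and $\lambda_{ki}=0$ otherwise. From $(i,\epsilon)$, chain $k$ holds with probability $\lambda_{ki}$. Otherwise it draws $(j,\epsilon')$ with probability proportional to $(1-\lambda_{kj})\pi_k(j,\epsilon')$. This chain is reversible and has positive transition probabilities. The function $\epsilon\mathbf 1_{\{i=j\}}$ is an eigenfunction with eigenvalue $\lambda_{kj}$. Its relaxation time is $10$ if $j=k+1$, and $1$ otherwise.

The solution of (2) is $\chi(i,\epsilon)=2\epsilon/(1+3\kappa_i)$. With $\zeta_i=4/(1+3\kappa_i)^2$, we obtain

$$
6\sigma_k^2=\zeta_{k-1}+4\zeta_k+10\zeta_{k+1}=\sum_i\zeta_i+3t_k,\qquad t_k=\zeta_k+3\zeta_{k+1}.
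$$

At the limit of a convergent positive solution, every $\sigma_k$ is at most $Z$, since otherwise $\kappa_k$ would grow exponentially. Hence $t_k$ is maximal for every $k$ in the support of the limit.

A boundary point has, after a cyclic relabeling, $\kappa_3=0<\kappa_1$. There

$$
t_2-t_1=(\zeta_3-\zeta_1)+2(\zeta_3-\zeta_2)>0,
$$

so it cannot be a limit. At an interior limit all $t_k$ agree. The deviations $\delta_k$ of the $\zeta_k$ from their mean then satisfy $\delta_k=-3\delta_{k+1}$, and hence vanish. The only possible limit is therefore the uniform allocation.

Write $\xi_k=\kappa_k-1/3$. Linearizing (7) gives

$$
\dot\xi_k=-c(\xi_k+3\xi_{k+1})+O(|\xi|^2)
$$

for some $c>0$. Since $\sum_k\xi_k=0$, we have $\sum_k\xi_k\xi_{k+1}=-|\xi|^2/2$, and so

$$
\frac d{du}|\xi|^2=c|\xi|^2+O(|\xi|^3).
$$

The uniform allocation is repelling, and no other solution converges to it. ∎

### F. Proof of Theorem IV.5

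*The bound.* Write $\tau_k=\tau_k(\chi)$. States with $\|\chi\|_k=0$ have $\sigma_k=0$ and can be omitted. The hypotheses give

$$
\|\chi\|_{T_k^{-1}}^2=K_k\frac{\theta_k^2}{\tau_k^2}\,\sigma_k^2\le Kb^2\sigma_k^2,
\qquad
R=\sum_k\kappa_k\sigma_k^2\,\frac{\theta_k}{\tau_k}\ge\frac Vb .
$$

Thus $R/Z\ge\sqrt V/b$. Lemma S1, with $U=T$ and $\alpha=b\sqrt K$, proves (12).

To verify (11), note that $(M_k-T_k)(T_k-m_k)T_k^{-1}\ge0$, so $T_k+m_kM_kT_k^{-1}\le(m_k+M_k)I$. Evaluate this on $\chi$ and apply the arithmetic–geometric mean inequality.

*Existence of the weights.* Suppose the states are mutually absolutely continuous. Then $R>0$ implies $\|\chi\|_k>0$ for every $k$. The map $(\kappa,\theta)\mapsto(\tau_k(\chi))_k$ is therefore continuous, with values in the box $\prod_k[m_k,M_k]$. For each positive $\kappa$, Brouwer's theorem supplies a $\theta$ in this box with $\theta_k=\tau_k(\chi)$ for all $k$.

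For $u\in[n,n+1]$, any solution of (7) satisfies $\kappa_k\ge e^{-(n+1)}\kappa_k(0)$ and $|\dot\kappa_k|\le1$. Reset $\theta$ to a fixed point at each time in a finite grid of this interval. By uniform continuity, a sufficiently fine grid keeps every $\theta_k/\tau_k(\chi)$ in $[b^{-1},b]$.

*Sharpness.* Let both states be uniform on $\{\pm1\}^2$, and estimate the average of $g=x_1+x_2$. Put $\lambda_t=(t-1)/(t+1)$. Chain 1 holds with probability $\lambda_m$, resamples only $x_1$ with probability $\lambda_M-\lambda_m$, and otherwise resamples both coordinates. Then $T_1$ equals $m$ on $x_1$ and $x_1x_2$, and equals $M$ on $x_2$. Chain 2 is defined with the coordinates exchanged.

For any weights, $\chi=g/(a_1+a_2)$. By Cauchy–Schwarz,

$$
V=(m+M)\sum_{k=1}^2\frac{a_k^2}{\kappa_k(a_1+a_2)^2}\ge m+M .
$$

On the other hand,

$$
h_1=\frac{Mx_1+mx_2}{m+M},\qquad h_2=\frac{mx_1+Mx_2}{m+M}
$$

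is a representation, and $\|h_k\|_{T_k}^2=mM/(m+M)$ for both $k$. Hence $V_{\rm opt}\le4mM/(m+M)$, and

$$
\frac V{V_{\rm opt}}\ge\frac{(m+M)^2}{4mM}. \qquad ∎
$$
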